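# The Heavier, the Easier: Source Tails and the Curse of Low Dimensionality in Underdetermined ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Belkin, Goyal, Rademacher and Voss showed that underdetermined Independent Component Analysis (ICA) can require exponentially many samples in low dimension. Their hard instances use tuned Poisson sources and Gaussian noise. We ask how this curse depends on the distribution of the sources, and show that for a broad class of heavy-tailed sources it is governed by the tail alone.

Mix $m$ sources with tails $\exp(-\Theta(x^\alpha))$, $0<\alpha<1$, along random directions in a fixed dimension $n$. There is a phase transition at $\alpha=2/n$. For $\alpha>2/n$, the logarithm of the sample complexity has order $m^{1/(n-1)}\log m$. For $\alpha\le 2/n$, it has order $m^{\frac{n+1}{n-1}\cdot\frac{\alpha}{\alpha+2}}$. For log-normal tails the sample complexity is $m^{\Theta(\log m)}$, even in the plane.

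The upper bounds come from one spectral algorithm, which allows unknown and distinct source laws. The lower bounds hold without noise, on average over the mixing matrix, and for every such source law with a bounded density, even when that law is known.

## 1 Introduction

Separating many independent signals with a few sensors is a basic problem of statistical inference. In underdetermined ICA one observes samples of
$$X=AS=a_1S_1+\dots+a_mS_m\in\mathbb R^n,\qquad m>n,$$
where the sources $S_i$ are independent, and one wants the directions $a_i$. Classical characterization theorems show that the directions of non-Gaussian sources are identifiable [9]. The first polynomial sample and time bounds are due to Goyal, Vempala and Xiao [8]. Their algorithm decomposes a tensor whose order must be at least a constant times
$$k:=m^{1/(n-1)},$$
and its guarantee is at least exponential in that order.

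Anderson, Belkin, Goyal, Rademacher and Voss [1] showed that exponential behavior is unavoidable when $n$ is fixed. They found exponentially close Gaussian mixtures on subsets of a random point set, and turned them into exponentially close ICA models by Poissonization. That construction chooses the subsets, gives each source its own Poisson law, and adds noise. It leaves open whether ICA is hard for a *given* source law and a *typical* matrix, and which property of the law decides the matter.

We answer these questions for tails ranging from log-normal to stretched exponential. Our contributions are the following.

1. We give an algorithm whose cost is an explicit function of the tail. For sufficiently heavy tails it uses $e^{o(k)}$ samples.
2. We prove a lower bound that matches it up to a constant in the exponent, for each individual source law.

Throughout, $n\ge2$ is fixed and $a_1,\dots,a_m$ are independent uniform unit vectors. Neighboring directions are then typically about $1/k$ apart. We use the metric $\operatorname{dist}(u,v)=\sqrt{1-\langle u,v\rangle^2}$, which ignores signs. An algorithm *recovers $A$ to accuracy $\epsilon$* if it returns $m$ unit vectors and every $a_i$ is within $\epsilon$ of one of them. Probabilities include the randomness of $A$.

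**Theorem 1 (Phase transition).** *Let $0<\alpha<1$. Suppose the sources have a common law with a bounded density and $\Pr(|S_i|>x)=\exp(-\Theta(x^\alpha))$ as $x\to\infty$. The number $N$ of samples needed to recover $A$ to accuracy $m^{-6}$ with probability $1/2$ satisfies*
$$\log N=\begin{cases}\Theta\big(m^{\frac{n+1}{n-1}\cdot\frac{\alpha}{\alpha+2}}\big)&\text{if }\alpha\le 2/n,\\[2pt] \Theta\big(m^{\frac1{n-1}}\log m\big)&\text{if }\alpha>2/n.\end{cases}$$

Theorem 1 is a special case of the next two theorems. Call $Q:[0,\infty)\to[0,\infty)$ a *tail profile* if it is continuous and strictly increasing, $Q(0)=0$, $Q(x)/x^\beta$ is nonincreasing for some $\beta<1$, and $\liminf_{x\to\infty}Q(x)/\log^2x>0$. For $K\ge1$, let $\mathcal S(Q,K)$ be the class of random variables $S$ with
$$e^{-KQ(x)}\le\Pr(|S|>x)\le e^{-Q(x)/K}\qquad\text{for all }x\ge K.\tag{1}$$
We define a rate $L=L(m)$ in two cases, and always assume that one of them applies.

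- **Case H.** Let $x$ solve $x^2Q(x)=k^2m$, and suppose $Q(x)\le k$. Set $L=Q(x)$.
- **Case W.** Suppose $Q(x)=x^\alpha$ with $2/n<\alpha<1$. Set $L=k\log m$.

For $Q(x)=x^\alpha$, Case H applies exactly when $\alpha\le2/n$, and then $L=(k^2m)^{\alpha/(\alpha+2)}$. Log-normal tails correspond to $Q(x)=\log^2(1+x^{1/4})$. They fall under Case H with $L=\Theta(\log^2m)$.

**Theorem 2 (Algorithm).** *There is $C=C(n,Q,K)$ such that the following holds for large $m$ and $0<\epsilon<1$. Let the sources have arbitrary unknown laws in $\mathcal S(Q,K)$, possibly depending on $A$. From $N=\lceil e^{CL}/\epsilon^2\rceil$ samples, Algorithm 1 recovers $A$ to accuracy $\epsilon$ with probability at least $0.9$. It returns one vector per column and uses $\mathrm{poly}(N)$ operations on real numbers.*

**Theorem 3 (Lower bounds).** *In each setting below there is $c>0$ such that, for large $m$, every algorithm using at most $e^{cL}$ samples succeeds with probability at most $0.1$.*

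*(a) The sources share any fixed, known law that has a bounded density and satisfies the upper inequality in (1). The required accuracy is $m^{-6}$.*

*(b) The sources are suitable members of $\mathcal S(Q,K)$ depending on $A$, where $K\ge K_0(Q)$. The required accuracy is $c/k$.*

Thus over the class $\mathcal S(Q,K)$ the sample complexity is $e^{\Theta(L)}$ at every accuracy from a small fraction of the typical spacing down to $e^{-L}$. Part (a) also covers lighter tails. For example, uniform or Laplace sources need $\exp(\Omega(k\log m))$ samples when $n\ge3$.

The closest earlier lower bounds are Theorem 4 of [1], described above, and those of Xiao et al. [14]. The latter concern equally spaced directions in the plane, with a known source law and only a rotation to be estimated. Theorem 3(a) treats random directions in every fixed dimension, and it is matched by an algorithm.

**Connection with sparsity and extremes.** In fully determined ICA, heavy tails have been studied as an obstacle to moment methods [2]. On the other hand, it is well known that large observations point along the columns of $A$ when the sources are sparse [4] or have power-law tails [3]. In our setting, resolving one column this way calls for a source value of size $k\sqrt m$, which has probability $\exp(-\Theta((k^2m)^{\alpha/2}))$. Theorem 1 shows that waiting for such values is far from optimal: for $\alpha\le2/n$ the right exponent is $\alpha/(\alpha+2)$ in place of $\alpha/2$.

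**Discussion.** In [1], the resource that lifts the curse is dimension. Heavy tails are a second resource, and the curve $\alpha=2/n$ marks where they begin to change the order of $\log N$. We do not determine the constant in the exponent, and we claim no upper bound for tails that are exponential or lighter.

## 2 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They depend on $n,Q,K$, and in Theorem 3(a) also on the source law. We assume $m$ is large, and set
$$T=\sqrt{L/m}.$$
We will use that
$$L\ge c\log^2m\qquad\text{and}\qquad T\to0.\tag{2}$$
Both are clear in Case W. In Case H we have $x^2=k^2m/L\ge m$, which gives the first. If $L\ge\delta m$ for a fixed $\delta>0$, then $x\le m/\sqrt\delta$, so $L\le Q(1)x^\beta=o(m)$. This contradiction gives the second. By (2), powers of $m$ can be absorbed into $e^{\pm cL}$.

**Polynomial approximation.** Let $E_d(f)$ be the error of best uniform approximation of $f$ on $[-T,T]$ by complex polynomials of degree at most $d$. For $\rho>1$, the Bernstein ellipse
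$$\mathcal E_\rho=\{T(w+w^{-1})/2:1\le|w|\le\rho\}$$
lies in $\{|z|\le T\rho,\ |\operatorname{Im}z|\le T(\rho-1)\}$. We use three classical facts [7].

- **(P1)** A polynomial of degree $d$ bounded by $1$ on $[-T,T]$ is bounded by $\rho^d$ on $\mathcal E_\rho$. Consequently, a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ has coefficients of modulus at most $e^d$.
- **(P2)** If $f$ is analytic and bounded by $1$ on $\mathcal E_\rho$, then $E_d(f)\le2\rho^{-d}/(\rho-1)$.
- **(P3)** A $1$-Lipschitz function on $[-1,1]$ is uniformly within $C/J$ of a polynomial of degree $J$.

**Ridge functions.** For even $j$, let $\mathcal P_j$ be the space of even polynomials of degree at most $j$, restricted to the unit sphere. We give it the $L^2$ inner product of the uniform probability measure. Its dimension is $D_j=\binom{n+j-1}{j}$. Let $G_j(a,v)$ be its reproducing kernel.

Let $t$ be uniform in the unit ball of $\mathbb R^n$. Its first coordinate has a law $\nu$ with density proportional to $(1-u^2)^{(n-1)/2}$. Let $U_0,U_1,\dots$ be the orthonormal polynomials of $\nu$, and write $\hat f(j)=\int fU_j\,d\nu$. The next identity is due to Logan and Shepp [10] in the plane and to Petrushev [11] in general. Appendix C recalls the proof.

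**Lemma 4.** *For unit vectors $a,v$, even $j$, and $f\in L^2(\nu)$,*
$$\mathbb E_t\big[f(\langle a,t\rangle)\,U_j(\langle v,t\rangle)\big]=\hat f(j)\,G_j(a,v)/D_j.$$

## 3 Learning directions from tails: The basic idea

We first give a heuristic for the rate in Case H. A source takes a value of size $x$ with probability about $e^{-Q(x)}$. The other sources displace the observation by about $\sqrt m$, which blurs its direction by an angle $\sqrt m/x$. To identify $m$ directions one needs spherical harmonics of degree about $k$, and the blur damps these by about $e^{-k^2m/x^2}$. The two costs balance when $x^2Q(x)=k^2m$.

The proof works in the frequency domain. Let $\phi_i$ be the characteristic function of $S_i$. As in [8, 15], we start from
$$\log\phi_X(t)=\sum_i\log\phi_i(\langle a_i,t\rangle).$$
With $e^{\Theta(L)}$ samples this function can be measured for $|t|$ up to about $T$. Polynomial parts of the summands of degree much less than $k$ do not determine the directions. What matters is how far $\log\phi_i$ is from a polynomial of degree about $k$. The following proposition measures that distance, and it drives both the algorithm and the lower bounds.

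**Proposition 5.** *For each $\gamma\ge1$ there are $c,C>0$ such that the following holds for large $m$. Let $S\in\mathcal S(Q,K)$ have characteristic function $\phi$, and let $\psi=\log\phi$ on $[-T,T]$. If $k/\gamma\le d\le\gamma k$, then*
$$e^{-CL}\le E_d(\psi)\le e^{-cL}.$$
*The upper bound uses only the upper inequality in (1).*

The proof is in Appendix A.

**From polynomial degrees to matrices.** Lemma 4 splits a sum of ridge functions by degree. Each high degree gives the moments of a signed measure supported on the $a_i$. Different sources may be visible at different degrees, so we pool the degrees. We then locate the support by a subspace test, as in Schmidt's MUSIC method [13].

Let $d=\Theta(k)$ be the even integer given by Theorem 6 below. Let $y(v)\in\mathbb R^{D_d}$ list the values at $v$ of an orthonormal basis of $\mathcal P_d$. Then $|y(v)|^2=D_d$, and $y$ is $m^C$-Lipschitz.

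> **Algorithm 1: Recover the columns of $A$.**
>
> **Input:** samples $X_1,\dots,X_N$, the parameters $m,Q,K$, and an accuracy $\epsilon$. The constants $C_0,C_1,C_2$ are fixed in Section 4.
>
> 1. Replace $\epsilon$ by $\min(\epsilon,m^{-3}/2)$. Set $J=\lceil e^{C_1L}\rceil$ and $\xi=\epsilon e^{-C_2L}$.
> 2. With $\tilde\phi$ the empirical characteristic function, define $\tilde\Psi(t)=\log\max\big(|\tilde\phi(Tt)|^2,e^{-C_0L}\big)$.
> 3. Draw $N$ independent pairs $(t,v)$, with $t$ uniform in the ball and $v$ independently uniform on the sphere.
> 4. For each even $j\in[2d,J]$, let $\tilde H_j$ be the average of $D_j\tilde\Psi(t)U_j(\langle v,t\rangle)\,y(v)y(v)^{\mathsf T}$ over these pairs.
> 5. Let $\tilde\Pi$ project onto the top $m$ left singular vectors of $\tilde H=[\tilde H_{2d}\,|\,\tilde H_{2d+2}\,|\cdots]$.
> 6. Take a net of the sphere such that every unit $a$ has a net point $v$ with $|a-v|\le\epsilon/3$ and $|y(a)-y(v)|\le\xi$. Accept a net point $v$ if $|(I-\tilde\Pi)y(v)|\le2\xi$.
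> 7. **Return** a maximal set of accepted points with pairwise $\operatorname{dist}$ greater than $\epsilon$.

## 4 Correctness of the Algorithm

We prove Theorem 2. The change of $\epsilon$ in line 1 costs only a power of $m$.

Condition on the event of Theorem 6. The columns are then $m^{-3}$-separated, and there are $p_i\in\mathcal P_{d-2}$ with $p_i(a_l)=\delta_{il}$ and $|p_i|\le M:=e^{C\log^2m}$. The coefficient vectors of the $p_i$ form a left inverse of $Y=[y(a_1)|\cdots|y(a_m)]$. Hence
$$\sigma:=\sigma_m(Y)\ge\frac1{\sqrt m\,M}\ge e^{-CL}.$$

**Step 1: The ideal matrices.** Put $f_i(u)=\log|\phi_i(Tu)|^2$ for $|u|\le1$. The sources have bounded variance, so $f_i$ is even and $1$-Lipschitz, and $-CT^2\le f_i\le0$. For a suitable $C_0$ and all $|t|\le1$,
$$\Psi(t):=\log|\phi_X(Tt)|^2=\sum_if_i(\langle a_i,t\rangle)\in[-C_0L,0].$$
For even $j\ge2d$, the entries of $y(v)y(v)^{\mathsf T}$ belong to $\mathcal P_j$. Lemma 4 and the reproducing property give
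$$H_j:=D_j\,\mathbb E_{t,v}\big[\Psi(t)U_j(\langle v,t\rangle)\,y(v)y(v)^{\mathsf T}\big]=Y\Delta_jY^{\mathsf T},\qquad\Delta_j=\operatorname{diag}\big(\hat f_i(j)\big).$$

**Step 2: Every source is visible.** The function $|\phi_i|^2$ is the characteristic function of $S_i-S_i'$, where $S_i'$ is an independent copy. Since $Q(2x)\le2Q(x)$, for large $x$ we have
$$\tfrac12e^{-2KQ(x)}\le\Pr(|S_i-S_i'|>x)\le2e^{-Q(x)/2K}.$$
So $S_i-S_i'\in\mathcal S(Q,K')$ for some $K'=K'(Q,K)$.

Let $h_i=f_i-\sum_{j<2d}\hat f_i(j)U_j$. Proposition 5 gives $\sup|h_i|\ge e^{-CL}$. The polynomials $U_j$ and their derivatives are bounded on $[-1,1]$ by a fixed power of $j+1$, so $h_i$ is $m^C$-Lipschitz. An interval of length $\ell$ in $[-1,1]$ has $\nu$-measure at least $c\ell^{(n+1)/2}$. It follows that $\|h_i\|_{L^2(\nu)}\ge e^{-CL}$.

By (P3), $\sum_{j>J}\hat f_i(j)^2\le C/J^2$. Thus, if $C_1$ is large enough,
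$$\sum_{2d\le j\le J}\hat f_i(j)^2\ge e^{-CL}\qquad\text{for every }i.$$
Only even $j$ contribute to this sum.

The concatenation $H=[H_{2d}\,|\,H_{2d+2}\,|\cdots]$ equals $YZ$, where
$$ZZ^{\mathsf T}=\sum_j\Delta_jY^{\mathsf T}Y\Delta_j\succeq\sigma^2\sum_j\Delta_j^2\succeq e^{-CL}I.$$
So $H$ has the same column space as $Y$, and $\sigma_m(H)\ge e^{-CL}$. Let $\Pi$ project onto this space.

**Step 3: Sampling error.** Pointwise, $|\tilde\Psi(t)-\Psi(t)|\le2e^{C_0L}|\tilde\phi(Tt)-\phi_X(Tt)|$, and the last factor has mean square at most $1/N$. Also $|\tilde\Psi|\le C_0L$ and $\mathbb E\,U_j(\langle v,t\rangle)^2=1$. Bounding the bias by Cauchy–Schwarz and the averaging error in line 4 by its variance,
$$\mathbb E\|\tilde H_j-H_j\|_F\le D_jD_d\,\frac{2e^{C_0L}+C_0L}{\sqrt N}.$$
Summing over $j$ and using Markov's inequality, $\|\tilde H-H\|\le e^{CL}/\sqrt N$ with probability $0.99$. Wedin's perturbation bound gives $\|\tilde\Pi-\Pi\|\le C\|\tilde H-H\|/\sigma_m(H)$. Whatever $C_2$ is, a large enough constant in the definition of $N$ therefore ensures
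$$\|\tilde\Pi-\Pi\|\le\xi/\sqrt{D_d}.$$

**Step 4: The test.** For each $i$, the net point assigned to $a_i$ in line 6 is accepted.

Conversely, let $v$ be accepted. Then $y(v)=\sum_i\gamma_iy(a_i)+e$ for some coefficients $\gamma_i$ and some $e$ with $|e|\le3\xi$. Pairing with the constant polynomial shows that $\sum_i\gamma_i\ge1/2$, so $\gamma_i\ge1/(2m)$ for some $i$.

Choose a unit vector $w\perp v$ with $\langle w,a_i\rangle=\operatorname{dist}(a_i,v)$. The polynomial $p_i(\cdot)\langle a_i,\cdot\rangle\langle w,\cdot\rangle$ lies in $\mathcal P_d$, has norm at most $M$, and vanishes at $v$ and at every $a_l$ with $l\ne i$. Pairing with it gives
$$\operatorname{dist}(a_i,v)\le6mM\xi\le\epsilon/3,$$
provided $C_2$ is large enough.

The accepted points thus form $m$ nonempty groups, each within $\epsilon/3$ of one column. The columns are $2\epsilon$-separated, so line 7 returns exactly one point from each group. ∎

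The same proof allows unknown additive Gaussian noise with covariance at most $mI$. Such noise adds to $\Psi$ a quadratic polynomial of size at most $L$, which is orthogonal to $U_j(\langle v,\cdot\rangle)$ for $j>2$.

## 5 Conditioning of Random Directions

Random directions contain close pairs and small clusters. To get the right order of $L$, we must interpolate on them with degree $O(k)$, without losing a logarithmic factor.

**Theorem 6.** *There is an even integer $d=\Theta(k)$ such that the following holds with probability $1-o(1)$. The $a_i$ are $m^{-3}$-separated, and for each $i$ some $p_i\in\mathcal P_{d-2}$ satisfies $p_i(a_l)=\delta_{il}$ and $\sup|p_i|\le e^{C\log^2m}$.*

*Proof.* A given pair is within $m^{-3}$ with probability at most $Cm^{-3}$, which gives the separation. For the rest, we split the points into a few well-separated classes and multiply interpolants for the classes.

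**Claim 1.** *With probability $1-o(1)$, the points can be partitioned into $O(\log m)$ classes, where class $r$ is $\delta_r$-separated and $\sum_r1/\delta_r\le Ck$.*

First split the points according to their coordinate of largest modulus, and treat each of the $n$ groups separately. Dividing by that coordinate maps a group into $[-1,1]^{n-1}$. This map is $n$-Lipschitz from $\operatorname{dist}$ to the sup norm, and the image of a random point has bounded density.

Consider the tree of dyadic subcubes of depths $0,\dots,h_0$, where $h_0=\lceil\log_2k\rceil$. A point lands in a given cube of depth $h_0$ with probability at most $C'/m$. Give every cube $s$ slots, where $s$ is a large constant. We want to assign each point its own slot in a cube that contains it.

The cubes meeting a nonempty set of points form a rooted subtree with $u>h_0$ nodes. By Hall's theorem, the assignment exists unless some such subtree has more than $su$ points in its cubes of depth $h_0$. For a fixed subtree this has probability at most
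$$\binom m{su}\Big(\frac{C'u}m\Big)^{su}\le\Big(\frac{eC'}s\Big)^{su}.$$
There are at most $(e2^{n-1})^u$ rooted subtrees with $u$ nodes. For large $s$, the failure probability is therefore at most $\sum_{u>h_0}2^{-u}=o(1)$.

Now classify the points by the depth $h$ of their cube, their slot number, and the parities of the cube's integer coordinates. There are $O(1)$ classes for each $h$, and each is $2^{1-h}/n$-separated. This proves Claim 1.

**Claim 2.** *If $\Gamma$ is $\delta$-separated, $\delta\le1$, and $a\in\Gamma$, then some even polynomial of degree at most $C/\delta$ equals $1$ at $a$, vanishes on the rest of $\Gamma$, and is bounded by $2$ on the sphere.*

Writing $\langle u,v\rangle=\cos\vartheta$, put
$$W(u,v)=\Big(\frac{\sin\ell\vartheta}{\ell\sin\vartheta}\Big)^{2n}.$$
This is an even polynomial in $v$ of degree less than $2n\ell$. It satisfies $W(u,u)=1$ and $0\le W\le\min\big(1,(\ell\operatorname{dist}(u,v))^{-2n}\big)$.

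A ball of radius $r\delta$, $r\ge1$, contains at most $Cr^{n-1}$ points of $\Gamma$. So for $\ell=\lceil C/\delta\rceil$, the off-diagonal entries in each column of $(W(u,v))_{u,v\in\Gamma}$ sum to at most $1/2$. The columns of the inverse matrix then have $\ell^1$ norm at most $2$. The column indexed by $a$ gives the required combination of the functions $W(u,\cdot)$. This proves Claim 2.

Fix $i$ and a class with separation $\delta_r$. At most one of its points is at distance less than $\delta_r/2$ from $a_i$. Remove that point, add $a_i$, and apply Claim 2 at $a_i$. If the removed point is $a_l\ne a_i$, multiply the result by the quadratic $\operatorname{dist}(\cdot,a_l)^2/\operatorname{dist}(a_i,a_l)^2$, which is at most $m^6$.

Let $p_i$ be the product of these polynomials over all classes. It takes the required values, has degree at most $Ck$, and is bounded by $(2m^6)^{O(\log m)}$. ∎

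## 6 The curse of low dimensionality for a given source law

We now prove Theorem 3. In this section $d=\lfloor c_0k\rfloor$, where $c_0$ is so small that the polynomials of degree at most $d$ on the sphere form a space of dimension $D\le m/200$. Let $q(a)\in\mathbb R^D$ list the values at $a$ of a basis of this space.

For part (b) we use Poissonized sources, in the spirit of [1]. Let $S^{(\lambda)}$ be the sum of an $\mathcal N(0,\lambda)$ variable and a $\mathrm{Poisson}(\lambda)$ number of symmetric jumps $V$, all independent, where $\Pr(|V|>x)=e^{-Q(x)}$. Its characteristic function is the $\lambda$-th power of that of $S^{(1)}$.

The function $Q$ is subadditive and $\mathbb Ee^{Q(|V|)/2}=2$, so $\mathbb Ee^{Q(|S^{(\lambda)}|)/2}\le C$ for $\lambda\le3$. Considering the event of exactly one jump gives $\Pr(|S^{(\lambda)}|>x)\ge\frac12\lambda e^{-\lambda}e^{-Q(x)}$. Hence $S^{(\lambda)}\in\mathcal S(Q,K_0)$ for some $K_0(Q)$ and all $\lambda\in[1,3]$.

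**Lemma 7.** *Let $\phi$ be the characteristic function of the law in Theorem 3(a), or of $S^{(1)}$. Consider models $X=\sum_ia_iS_i$ with at most $m$ terms and $\sum_ia_ia_i^{\mathsf T}\succeq\frac m{2n}I$, where $S_i$ has characteristic function $\phi^{\lambda_i}$. In the first case $\lambda_i=1$, and in the second $\lambda_i\in[1,3]$. Two such models with the same value of $\sum_i\lambda_iq(a_i)$ are within $e^{-cL}$ in total variation.*

*Proof.* Let $P$ be the best approximation of degree $d$ to $\psi=\log\phi$ on $[-T,T]$. For every $t$, the sum $\sum_i\lambda_iP(\langle a_i,t\rangle)$ is the same in both models. By Proposition 5, for $|t|\le T$,
$$|\phi_X(t)-\phi_{X'}(t)|\le6mE_d(\psi)\le e^{-cL}.$$

The source law has a bounded density, so $\phi\in L^2(\mathbb R)$ and $|\phi(u)|\le e^{-c\min(u^2,1)}$. For $|t|>T$,
$$\sum_i\min(\langle a_i,t\rangle^2,1)\ge\frac m{2n}\min(|t|^2,1)\ge\frac L{2n}.$$
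By Cauchy–Binet, some $n$ columns have determinant of modulus at least $c$. The product of their factors in $\phi_X$ has $L^2(\mathbb R^n)$ norm at most $C$. The product of the remaining factors is at most $Ce^{-cL}$ for $|t|>T$. The same holds for $X'$.

By Plancherel, the two densities are within $e^{-cL}$ in $L^2$. Since $\mathbb E|X|,\mathbb E|X'|\le Cm$, their $L^1$ distance is at most $CR^{n/2}e^{-cL}+Cm/R$ for every $R>0$. Take $R=e^{cL/n}$. ∎

For equal source laws, Lemma 7 says that the samples reveal little beyond the power sums
$$F(A)=\sum_iq(a_i).$$
Counting arguments that produce many configurations with matching moments are familiar from Gaussian mixtures [12]. We need a version that allows exact knowledge of the moments and holds on average over $A$. It is proved in Appendix B.

**Lemma 8.** *Any randomized rule that sees only $F(A)$ recovers $A$ to accuracy $m^{-6}$ with probability $O(1/m)$.*

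*Proof of Theorem 3(a).* Given $F(A)$, let $A'$ be a conditionally independent copy of $A$. With probability $1-o(1)$, both matrices satisfy the covariance condition of Lemma 7. In that case, feeding the algorithm $N$ samples generated with $A'$ instead of $A$ changes the law of its output by at most $Ne^{-cL}$.

The new output depends on $A$ only through $F(A)$. By Lemma 8, the original success probability is at most $Ne^{-cL}+o(1)$. This is $o(1)$ when $N\le e^{cL/2}$. ∎

*Proof of Theorem 3(b).* Let $B$ be the orthogonal projection of $\mathbb R^m$ onto the row space of $[q(a_1)|\cdots|q(a_m)]$. Its trace is at most $D$. By exchangeability and Markov's inequality, $B_{mm}\le1/2$ with probability at least $0.99$.

On this event, the kernel vector $(I-B)e_m$ has last entry at least $1/2$. Its other entries have modulus at most $\sqrt{B_{mm}(1-B_{mm})}\le1/2$. Therefore
$$q(a_m)=\sum_{i<m}\gamma_iq(a_i)\qquad\text{with }|\gamma_i|\le1.$$
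Give source $i<m$ the law of $S^{(2-\gamma_i)}$, and source $m$ the law of $S^{(1)}$. Off this event, give every source the law of $S^{(1)}$.

Compare this with the model that omits source $m$ and gives all the others the law of $S^{(2)}$. By Lemma 7, with probability $0.99-o(1)$ the two models are within $e^{-cL}$. On the second model, the algorithm's output is independent of $a_m$. So it comes within $\epsilon$ of $a_m$ with probability at most $Cm\epsilon^{n-1}$, which is at most $0.01$ for $\epsilon=c/k$. The success probability is thus at most $0.02+Ne^{-cL}+o(1)$. ∎

Accuracy $c/k$ is also hard for every known law in part (a), if the matrix is suitably chosen. For $m\ge Cd^{n-1}$ there are $m$ unit vectors that average every polynomial of degree at most $d$ exactly as the uniform measure does [6]. All rotations of such a design have the same $F$. Applying Lemma 7 to a uniformly random rotation, the last paragraph of the proof above carries over.

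## A Proposition 5 Proof Details

### A.1 The upper bound

Put $x=Q^{-1}(L)$, $\theta=L/(2Kx)$ and $\rho=1+\theta/T$. Then $\theta\to0$.

In Case H we have $T=k/x$, so $\theta/T=L/(2Kk)\le1/2$. In Case W,
$$\theta/T=k^{n/2-1/\alpha}(\log m)^{1/2-1/\alpha}/(2K),$$
and $n/2>1/\alpha$. In both cases,
$$\log\rho=\Theta(L/k)\qquad\text{and}\qquad1/\log\rho\le Cm.\tag{3}$$

Let $\bar S=S\,\mathbf 1\{|S|\le x\}$. Since $Q(s)/s$ is nonincreasing, $\theta|\bar S|\le Q(|S|)/(2K)$. So for $|\operatorname{Im}z|\le\theta$,
$$|\mathbb Ee^{\mathrm iz\bar S}-1|\le|z|\,\mathbb E\big[|S|e^{Q(|S|)/2K}\big]\le C|z|.$$
The last step is Hölder's inequality, since (1) bounds both $\mathbb E|S|^3$ and $\mathbb Ee^{3Q(|S|)/4K}$.

On $\mathcal E_\rho$ we have $|z|\le T+\theta=o(1)$. Hence $\chi(z)=\log\mathbb Ee^{\mathrm iz\bar S}$ is analytic there, with $|\chi|\le1$. On $[-T,T]$,
$$|\psi-\chi|\le4\Pr(|S|>x)\le4e^{-L/K}.$$
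By (P2) and (3), $E_d(\psi)\le4e^{-L/K}+Cm\rho^{-d}\le e^{-cL}$.

### A.2 The lower bound in Case H

We show that a very good polynomial approximation of $\psi$ would force the tail to decay too quickly. Let $P$ be the best approximation of degree $d$, and put $\eta=E_d(\psi)$.

By A.1, $|P-\chi|\le e^{-cL}$ on $[-T,T]$. By (P1) and (3), $|P-\chi|\le2\rho^d+1\le e^{CL}$ on $\mathcal E_\rho$. Apply Hadamard's three-circles theorem to $(P-\chi)\big(T(w+w^{-1})/2\big)$ on $1\le|w|\le\rho$. It gives a constant $b>0$ such that $|P-\chi|\le1$, and hence $|P|\le2$, on $\mathcal E_{\rho^b}$.

On $[-T,T]$ we have $|\phi-e^P|\le e^2\eta$. Applying (P2) to $e^P$, we get a constant $c_1>0$ such that, for all $r\ge1$,
$$E_{r-1}(\phi)\le Cm\,e^{-c_1rL/k}+e^2\eta.\tag{4}$$

We pass from $\phi$ to the tail by finite differences, a classical device (compare [5]). For even $r$ and $0\le h\le2T/r$,
$$\sum_{l=0}^r(-1)^l\binom rl\phi\big((r/2-l)h\big)=(2\mathrm i)^r\,\mathbb E\sin^r(hS/2).$$
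The nodes lie in $[-T,T]$, and the left side vanishes when $\phi$ is replaced by a polynomial of degree less than $r$. So $\mathbb E\sin^r(hS/2)\le E_{r-1}(\phi)$.

The average of $\sin^r$ over an interval of length at least $\pi$ is at least $2^{-r-1}\binom r{r/2}\ge\frac1{2(r+1)}$. Averaging over $h$ therefore gives
$$\Pr(|S|\ge\pi r/T)\le2(r+1)E_{r-1}(\phi).\tag{5}$$

Let $s$ be a large constant, and take an even $r\in[sk,2sk]$. Then $\pi r/T\le2\pi sx$, and $Q(2\pi sx)\le(2\pi s)^\beta L$. Combining (1), (4) and (5),
$$\exp\big(-K(2\pi s)^\beta L\big)\le Csm\big(m\,e^{-c_1sL}+\eta\big).$$
Since $\beta<1$, we can choose $s$ with $c_1s\ge2K(2\pi s)^\beta$. The first term on the right is then negligible, and $\eta\ge e^{-CL}$.

### A.3 The lower bound in Case W

By (1), $\mathbb E|S|^j/j!\le R_j^j$, where $R_j=C'j^{1/\alpha-1}$ for a constant $C'\ge1$. Let $\phi_{[p]}$ be the Taylor polynomial of $\phi$ of degree $p$. On the disc $|z|\le1/(3R_p)$ we have $|\phi_{[p]}-1|\le1/2$, so $\log\phi_{[p]}$ is analytic and bounded by $1$ there. By Cauchy's estimate, the cumulants $\kappa_j$ of $S$ satisfy
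$$|\kappa_j|/j!\le(3R_p)^j\qquad(j\le p).\tag{6}$$

**Claim.** *For a large constant $s$ and an even $b\in[sd,2sd]$, some $j\in(d,b]$ has $|\kappa_j|/j!>1$.*

Otherwise, (6) with $p=d$ gives $|\kappa_j|/j!\le(3R_d)^j$ for all $j\le b$. Cauchy's estimate for $\exp(\sum_{j\le b}\kappa_jz^j/j!)$ on $|z|=1/(6R_d)$ then yields $\mathbb ES^b/b!\le e(6R_d)^b$.

On the other hand, (1) at the point $b^{1/\alpha}$ gives $\mathbb ES^b\ge b^{b/\alpha}e^{-Kb}$. Using $b!\le b^b$ and taking $b$-th roots, we obtain $(b/d)^{1/\alpha-1}\le6C'e^{K+1}$. This fails for large $s$, which proves the claim.

Let $\psi_{[2b]}$ be the Taylor polynomial of $\psi$ of degree $2b$, and put $R=3R_{2b+1}$. Choose $\tau=m^{-C}$ such that $\tau\le T$ and $R^2\tau\le1/(4e^2)$. Taylor's theorem for $\phi$ and Cauchy's estimate for $\log\phi_{[2b]}$ give, on $[-\tau,\tau]$,
$$|\psi-\psi_{[2b]}|\le4(R\tau)^{2b+1}\le\tfrac12(\tau/e^2)^b.$$

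Let $P$ be any polynomial of degree at most $d$. Then $\psi_{[2b]}-P$ has degree at most $2b$, and its $j$-th coefficient has modulus greater than $1$. By (P1), its supremum on $[-\tau,\tau]$ is at least $\tau^je^{-2b}\ge(\tau/e^2)^b$. Therefore
$$E_d(\psi)\ge\tfrac12(\tau/e^2)^b\ge m^{-Ck}=e^{-CL}.\qquad∎$$

## B Proof of Lemma 8

By conditioning on its random seed, we may assume that the rule is deterministic. Write $a_i=(r_i\cos\vartheta_i,\,r_i\sin\vartheta_i,\,z_i)$ with $z_i\in\mathbb R^{n-2}$. With probability $1-O(1/m)$, every $r_i$ is at least $1/m$. Condition on such values of all the $(r_i,z_i)$. The vector of angles $\vartheta$ is then uniform on the torus.

Success at accuracy $\epsilon=m^{-6}$ forces every $\vartheta_i$ into a set $I=I(F)$ consisting of $2m$ arcs of length $O(m\epsilon)$. Enlarge these arcs so that their endpoints lie on a fixed grid. Then $I$ takes finitely many values, and its normalized measure $\mu_I$ is at most $\mu:=Cm^2\epsilon$.

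**A vector field that preserves $F$.** The Jacobian of $F$ with respect to $\vartheta$ is a $D\times m$ matrix with $D<m$. Its $l$-th column depends only on $\vartheta_l$, as a trigonometric polynomial of degree at most $d$. Cramer's rule gives a kernel vector $v(\vartheta)$ whose entries are zero or signed minors, and which is nonzero almost everywhere. These entries have degree at most $d$ in each angle.

For an index $i$ and $\zeta>0$, put
$$w=\frac{v_i\,v}{|v|^2+\zeta}.$$
This field is smooth, and the derivative of $F$ along it vanishes. As a function of $\vartheta_l$, the entry $w_l$ takes values in $[-1,1]$ and is a ratio of trigonometric polynomials of degree at most $2d$. Unless it is constant, it takes each value at most $4d$ times, so its total variation is at most $8d$. Consequently
$$\mathbb E|\operatorname{div}w|\le\frac{8dm}{2\pi}.$$

**Integration by parts.** For a fixed value of $I$, let $g$ be the periodic function with $g(0)=0$ and $g'=\mathbf 1_I-\mu_I$. Then $|g|\le2\pi\mu$. For every smooth $\Phi$,
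$$\mathbb E\big[\Phi(F)\operatorname{div}(g(\vartheta_i)w)\big]=-\mathbb E\big[g(\vartheta_i)\,w\cdot\nabla(\Phi\circ F)\big]=0.$$
The left side therefore vanishes for every bounded measurable $\Phi$. Take $\Phi$ to be the indicator that the rule produces this value of $I$, and sum over the possible values. Since $w_i\ge0$, we get
$$\mathbb E\big[w_i\,\mathbf 1_{I(F)}(\vartheta_i)\big]\le\mu\,\mathbb Ew_i+8dm\mu.$$

Here $w_i=v_i^2/(|v|^2+\zeta)$. The sum of these quantities over $i$ increases to $1$ almost everywhere as $\zeta\to0$. Summing the inequality over $i$ and letting $\zeta\to0$,
$$\Pr\big(\vartheta_i\in I(F)\text{ for all }i\big)\le\mu(1+8dm^2)\le Cm^5\epsilon=O(1/m).\qquad∎$$

## C Proof of Lemma 4

The conditional expectation of a polynomial in $t$ given $\langle a,t\rangle=u$ is a polynomial in $u$ of no larger degree. It follows that $U_j(\langle v,t\rangle)$ is orthogonal to every polynomial in $t$ of degree less than $j$.

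Hence $\mathbb E[U_j(\langle v,t\rangle)\mid\langle a,t\rangle=u]$ has degree at most $j$ and is $\nu$-orthogonal to all lower degrees. So it is a multiple of $U_j(u)$. Letting $u\to1$ shows that the multiple is $U_j(\langle a,v\rangle)/U_j(1)$.

It remains to identify this ratio. The polynomial $U_j$ is proportional to the Gegenbauer polynomial $C_j^{n/2}$, whose generating function is $(1-2ru+r^2)^{-n/2}$. This is the Poisson kernel of the ball divided by $1-r^2$. Thus $C_j^{n/2}(\langle a,v\rangle)$ is the sum of the zonal harmonics of degrees $j,j-2,\dots,0$, which is $G_j(a,v)$. Its value at $v=a$ is $D_j$. ∎
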